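\documentclass[11pt, a4paper, reqno]{amsart}
\usepackage[top=2.9cm, bottom=2.9cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{On the Sample Complexity of Deep Nets with Prescribed Stable Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Georgiev, Franken, Mukherjee and Arvanitidis introduced a random deep neural network (DNN) with prescribed layer stable ranks $r_1,\dots,r_L$. They asked how these numbers trade expressivity against generalization, and proposed bringing training data into the model. We study ReLU nets from this model conditioned on fitting $n$ examples. Every function of $d$ bits with a circuit of size $O(L/\log^2(dL))$ is then learned with error $(\sum_l r_l+\operatorname{poly}(d,L))/n$. The bound contains no width, spectral norm or margin, and it holds down to stable rank $2$. Conversely, when $n$ is below the stable ranks by a factor $\operatorname{poly}(L,\log n)$, a wide net predicts on separated data like a low-degree polynomial, whatever the shape of its spectra. For parity the two bounds match up to polylogarithmic factors. For an explicit geometric task, the sample complexity is the sum of the stable ranks up to one logarithm. We also exhibit a regime in which the usual spectral complexity measure ranks stable rank constrained nets in the wrong order.
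\end{abstract}

\maketitle

\section{Introduction}

\textbf{Stable Ranks and Typical Networks}

The stable rank of a weight matrix is often read as the effective size of a layer. This reading comes from generalization bounds \cite{arora, bft, nbs} and from experiments with stable rank normalization \cite{sanyal}. The bounds do not isolate its role, however. In \cite{nbs}, for instance, the sum of the stable ranks is multiplied by the width and by the product of the squared spectral norms.

Georgiev, Franken, Mukherjee and Arvanitidis \cite{gfma} proposed studying a \emph{typical} net with given stable ranks. They imagine an observer who is told only the stable ranks and the training loss of a DNN, and they model the unseen weights by matrices with Haar singular vectors. Their model does not use the training data, and they leave its inclusion open. We include it by conditioning on zero training error. Their problem of quantifying the trade-off between stable rank, expressivity and generalization then has two parts.

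\textbf{Question 1:} \textit{Which targets does a typical interpolating DNN with given stable ranks learn, and from how many examples?}

\textbf{Question 2:} \textit{Does the stable rank determine this number of examples, or does it only bound it from above?}

\textbf{In this work} we address both for fully connected ReLU nets. Regarding Question 1:
\begin{itemize}
\item Every small Boolean circuit is learned from about $\sum_l r_l$ examples, plus a polynomial in the input dimension and the depth (Theorem \ref{thm:upper}). This holds for every input distribution and at arbitrarily large width.
\item In the model of \cite{gfma} the conclusion holds even at stable rank $2$. In this sense, lowering the stable rank has no exponential cost in expressivity.
\end{itemize}
Regarding Question 2:
\begin{itemize}
\item With fewer examples than the stable ranks, a wide net predicts like a low-degree polynomial threshold function (Theorem \ref{thm:lower}). As a result, the sample complexity of parity equals the stable rank up to polylogarithmic factors, for \emph{every} choice of singular values (Corollary \ref{cor:parity}).
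\item The sum over the layers is also attained. Separating three exponentially close rows of points takes $\sum_l r_l$ examples, up to one logarithm (Theorem \ref{thm:depth}).
\item The spectral complexity measure can decrease while the test error rises from near $0$ to near $1/2$ (Proposition \ref{prop:negative}). This gives a provable regime for the negative correlation observed in \cite{jiang}, about which \cite{gfma} also asks.
\end{itemize}

\textbf{Earlier work and some open questions}

The idea that random interpolating nets generalize because simple functions occupy a large volume is developed in \cite{vcl, mingard}. The closest upper bounds are those of Buzaglo et al.\ \cite{buzaglo}, mainly for quantized weights, and of Madhow and Wang \cite{madhow}, for bounded continuous weights. Both assume a narrow teacher, and both bounds grow at least linearly with the student's width. Width can indeed be harmful \cite{alexander, pleiss}. For i.i.d.\ centered weights the stable rank is proportional to the width, so the two quantities cannot be told apart in those models. Our theorems separate them.

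Other ways of removing the width use special scalings of the prior. Vaintrob and H\"anni \cite{vaintrob} show that mean-field Bayesian nets learn the same targets at polynomial and at infinite width. Castillo and Egels \cite{castillo} obtain adaptive rates for overparametrized nets with strongly rescaled heavy-tailed weights. In our setting the scale of a layer has no effect at all. The mechanism is closer to that of nets with bottlenecks \cite{agrawal}, although no layer is narrow. Our lower bounds compare the prior probability of a rare event with that of fitting the sample. Rubin, Davidovich and Ringel \cite{rubin} use this comparison as well, together with heuristic estimates for deep nets.

Our results are statistical. We make no claim that gradient descent samples the conditioned model, and we have not optimized the polynomial terms. The sharp dependence on depth is proved for a geometric task, and it remains open on the Boolean cube.

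\section{Background}

Let $\varphi(t)=\max(t,0)$, applied coordinate-wise. We consider DNNs with $L$ hidden layers of width $N$ and no biases:
\begin{equation}\label{eq:net}
h^0(x)=x,\qquad h^l(x)=\sqrt2\,\varphi(W^lh^{l-1}(x)),\qquad f(x)=\ip{w}{h^L(x)}.
\end{equation}
Inputs $x\in\RR^d$, $d\ge2$, are padded with zeros, so that every $W^l$ is $N\times N$. For a matrix $W$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, the \textbf{stable rank} and the \textbf{bulk stable rank} are
\[
\srank(W)=\sum_{i\ge1}\sigma_i^2/\sigma_1^2,\qquad R(W)=\sum_{i\ge2}\sigma_i^2/\sigma_2^2 .
\]
If $\sigma_2>0$, then $\srank(W)-1\le R(W)\le N$.

We identify the Boolean cube with $Q_d=\{\pm d^{-1/2}\}^d$. A \textbf{circuit} is a sequence of gates with values $\pm1$. Each gate receives any number of distinct input bits and earlier gates $b_j$, possibly negated. It returns either their product or $\sign(w_0+\sum_jb_j)$, where $w_0\in\frac12+\mathbb Z$. This includes AND, OR, NOT, majority and parity.

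The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $a=b\pm e$ for $|a-b|\le e$.

\section{Random DNNs with given stable rank and zero training error}

Following \cite{gfma}, we take
\[
W^l=U^l\Sigma^l(V^l)^\T,\qquad U^l,V^l\sim\text{Haar on }O(N),\qquad w\sim\mathcal N(0,I_N).
\]
Here $\Sigma^l$ is a fixed or random diagonal matrix of singular values with stable rank $r_l$, and all factors are independent. Multiplying a layer by a positive number does not change $\sign f$, so the spectral norms may be prescribed arbitrarily.

Algorithm 1 of \cite{gfma} makes a particular choice of $\Sigma$, which we call the \textbf{spiked spectrum}. It sets $\sigma_1=1$. The other singular values are $\sqrt{r-1}\,|\zeta_i|/\|\zeta\|$, where $\zeta\sim\mathcal N(0,I_{N-1})$ is conditioned on none of them exceeding $1$. Here $R=\|\zeta\|^2/\max_i\zeta_i^2$, and the conditioning event is $\{R\ge r-1\}$. Conditioning can therefore only increase $R$ stochastically, and so
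\begin{equation}\label{eq:bulk}
\Prob[R\ge\sqrt N]\longrightarrow1\quad\text{as }N\to\infty,\text{ uniformly in }1<r<N.
\end{equation}

Given a sample $S=(x_i,y_i)_{i\le n}$ with $y_i=\pm1$, set
\[
\Prob_S=\Prob[\ \cdot\mid \mathrm{Fit}],\qquad \mathrm{Fit}=\{y_if(x_i)>0\text{ for all }i\}.
\]
A draw from $\Prob_S$ is a \textbf{typical interpolator}. In a learning problem the $x_i$ are i.i.d.\ from a distribution $\mathcal D$, the labels are $y_i=f^*(x_i)$, and $\err(f)=\mathcal D\{x:f^*(x)f(x)\le0\}$. Probabilities and expectations involving this error refer to both $S$ and $f\sim\Prob_S$, unless stated otherwise.

\section{Large width generalization of the random stable rank DNN model}

Our first main result answers Question 1.

\begin{thm}[Learning circuits, Supplementary, Section \ref{sec:upper}]\label{thm:upper}
Let $f^*:Q_d\to\{\pm1\}$ have a circuit with $T\ge1$ gates, and let $L_0:=\lceil CT\log^2(dL)\rceil\le L$. Suppose that every layer satisfies $2\le r_l\le N/2$ and $\Prob[R(\Sigma^l)\ge(dL)^C]\ge1/2$. Then
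\begin{equation}\label{eq:prior}
\Prob[\sign f=f^*\text{ on }Q_d]\ \ge\ \exp\Big(-\sum_{l\le L_0}r_l-(dL)^C\Big).
\end{equation}
Consequently, for every distribution on $Q_d$, with probability at least $1-\delta$ a typical interpolator satisfies
\begin{equation}\label{eq:gen}
\err(f)\ \le\ \frac{\sum_{l\le L_0}\srank(W^l)+(dL)^C+\log(1/\delta)}{n}.
\end{equation}
\end{thm}

The bulk hypothesis holds for every spectrum once $r_l\ge(dL)^C+1$. By \eqref{eq:bulk}, it also holds for the spiked spectrum with any $r_l\ge2$, once $N$ exceeds a polynomial in $d$ and $L$. In particular, an arbitrarily wide net of stable rank $2$ and suitable polynomial depth learns all circuits of a given polynomial size from polynomially many examples.

The kernel recursions of \cite{gfma} cannot detect this effect. The stable rank enters them only through $\|W^l\|_F^2$, which is a scale factor.

We indicate the main steps of the proof. The bulk of a layer acts almost isometrically on the features. The top singular direction appends one more coordinate, which can be made to follow a chosen linear functional $\ip{a}{\cdot}$ at a cost of order $r\|a\|^2$ in log-probability. We first use this to bring all features close to one vector. In that position a ReLU layer is nearly linear and keeps everything computed so far, while its small nonlinear part contains the products of the stored functions. A logarithmic number of layers amplifies one such product, and these products suffice to evaluate a circuit. No individual neuron is prescribed, which is why the width does not enter.

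\section{Fewer examples than the stable rank}

The next statement assumes nothing about the spectra beyond their stable ranks.

\begin{thm}[Low-degree behavior, Supplementary, Section \ref{sec:lower}]\label{thm:lower}
Let $x_1,\dots,x_n\in\RR^d$ be unit vectors with $|\ip{x_i}{x_j}|\le1/2$ for $i\ne j$, with arbitrary labels. Let $m\ge\max(n,d,L,C)$, and suppose that
\[
\min_l r_l\ge CmL^6\log^4m,\qquad N\ge m^{42}.
\]
Then there is a random real polynomial $q$ on $\RR^d$, of degree at most $CL^3\log^{5/2}m$, such that
\[
\big|\Prob_S[yf(x)>0]-\Prob[yq(x)>0]\big|\le1/m
\]
for $y=\pm1$ and every unit vector $x$ with $\max_i|\ip{x}{x_i}|\le1/2$.
\end{thm}

Together, the two theorems locate a transition from low-degree polynomials to general circuits.

\begin{cor}[Supplementary, Section \ref{sec:lower}]\label{cor:parity}
Consider the parity of $d$ uniform bits. Let $L=\lceil C\log^2d\rceil$, and let the layers have arbitrary spectra with a common stable rank $r$, where $d^C\le r\le\exp(d^{1/6})$ and $N\ge r^{42}$. As $d\to\infty$,
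\[
\Exp\err(f)\ge\tfrac12-o(1)\ \text{ if }n\le r/\log^{17}r,
\qquad
\Exp\err(f)\to0\ \text{ if }n\ge r\log^3d.
\]
\end{cor}

This singles out the stable rank among notions of effective size. A spectrum with $r$ equal nonzero entries has rank $r$ and participation ratio $(\sum\sigma_i^2)^2/\sum\sigma_i^4=r$. The spiked spectrum has rank $N$ and participation ratio about $r^2$. Yet the two have the same threshold, up to logarithms.

\section{Effects of geometry and depth}

In \cite{gfma}, exponential changes in geometry are set against linear changes in the generalization bounds. We now prove a two-sided law of this kind. For an integer $k$, put $\theta=2^{-k}$ and
\[
\X_k=\big\{(1,\ \theta^{14}j,\ \theta^{18}t):\ j\in\{1,\dots,2^k\},\ t\in\{-1,0,1\}\big\}\subset\RR^3,\qquad f^*=2t^2-1,
\]
with the uniform distribution. These are three parallel rows with alternating labels. Their length is about $2^{5k}$ times the gap between them.

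\begin{thm}[The sum of stable ranks is attained, Supplementary, Section \ref{sec:depth}]\label{thm:depth}
Let all layers have the spiked spectrum with stable rank $r\ge\max(2,L^C)$. Let $C\log r\le k\le cL$, and let $N$ be sufficiently large in terms of $r$ and $L$. On $\X_k$, with probability at least $0.9$,
\[
\err(f)\le\eps\ \text{ if }n\ge Crk/\eps,
\qquad
\err(f)\ge1/6\ \text{ if }n\le crk/\log r .
\]
In particular, for $k=\lfloor cL\rfloor$ the sample complexity at error $1/10$ lies between $c\sum_lr_l/\log r$ and $C\sum_lr_l$.
\end{thm}

Thus each doubling of the stretching that the net must perform costs about $r$ examples.

\section{Negative correlation with the spectral bound}

Consider the scale-invariant form of the complexity measure discussed in \cite{gfma, nbs},
\[
\mathcal B(f)=\frac{\|w\|^2\,\prod_l\|W^l\|_2^2\ \sum_l\srank(W^l)}{\min_if(x_i)^2}.
\]

\begin{prop}[Supplementary, Section \ref{sec:negative}]\label{prop:negative}
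Fix a large $d$, the task and depth of Corollary \ref{cor:parity}, and $n=\lceil d^C\rceil$. Use spiked spectra with $r=2N^\alpha$, where $0\le\alpha<1$. For all large $N$, the expected error is at most $0.01$ if $\alpha=0$, and at least $0.49$ if $\alpha>0$. On the other hand, for every sample separated as in Theorem \ref{thm:lower},
\[
\frac{\log\mathcal B(f)}{\log N}\longrightarrow L+1-\alpha(L-1)\quad\text{in $\Prob_S$-probability as }N\to\infty .
\]
\end{prop}

Within this family, the model with the largest value of $\mathcal B$ is the one that generalizes.

\section{Conclusions}

For typical interpolators of the random stable rank DNN, the sum of the stable ranks bounds the sample complexity of learning circuits, up to a term independent of the width. The linear dependence on the stable rank is necessary for every spectrum, and a geometric task shows that the dependence on depth is attained too. It would be interesting to know which training algorithms undergo the same transition. The remaining sections form the Supplementary and contain the proofs.

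\section{Basic estimates}

Let $\xi$ be a standard Gaussian vector, and regard $\Psi(u)=\sqrt2\,\varphi(\ip{\xi}{u})$ as an element of $L^2$. If $u,u'$ make an angle $\vartheta$, then \cite{cho}
\begin{equation}\label{eq:kernel}
\ip{\Psi(u)}{\Psi(u')}=\|u\|\|u'\|\,\kappa(\cos\vartheta),\qquad
\kappa(\cos\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}.
\end{equation}
Write $\kappa(t)=\sum_jc_jt^j$, $\kappa_J(t)=\sum_{j\le J}c_jt^j$ and $\tau_J=\sum_{j>J}c_j$.

\begin{lem}\label{lem:kernel}
The function $\kappa:[-1,1]\to[0,1]$ is increasing and $1$-Lipschitz. Moreover:
\begin{enumerate}
\item $0\le\kappa(\cos\vartheta)-\cos\vartheta\le\vartheta^3/(3\pi)$.
\item $(1-\kappa(t)^2)^{-1/2}\le(1-t^2)^{-1/2}+2$.
\item $c_j\ge0$, $\sum c_j=\sum jc_j=1$, $\tau_J\le1/J$, and $cJ^{-3/2}\le\tau_J\le CJ^{-3/2}$.
\item If the pairwise angles of unit vectors $u_1,\dots,u_m$ have sine at least $s$, then $[\kappa(\ip{u_i}{u_j})]\succeq cs^3\log^{-3/2}(2m)\,I$.
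\end{enumerate}
\end{lem}

\begin{proof}
We have $\kappa'(t)=1-\arccos(t)/\pi$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. Hence $c_0=1/\pi$, $c_1=1/2$, the other odd coefficients vanish, and the other even ones are of order $j^{-5/2}$. This gives the first sentence and (3). For (1), note that $\sin\vartheta-\vartheta\cos\vartheta=\int_0^\vartheta t\sin t\,dt$.

For (2), monotonicity lets us assume $t=\cos\vartheta\ge0$. With $s=\sin\vartheta\ge2\vartheta/\pi$, part (1) gives $1-\kappa(t)^2\ge s^2(1-\frac56s)$. Now use $(1-\frac56s)^{-1/2}\le1+2s$.

Part (4) is the usual Hadamard power argument (cf.\ \cite{oymak}). The matrix equals $[\kappa_J(\ip{u_i}{u_j})]+\tau_J(I+E)$. The first term is positive semidefinite, and $|E_{ij}|\le e^{-s^2J/2}$. Take $J=\lceil2s^{-2}\log(2m)\rceil$, so that $\|E\|\le1/2$.
\end{proof}

\begin{lem}\label{lem:conc}
Fix an $m$-dimensional subspace $F\subset\RR^N$ and $t\in(0,1/2)$, and let $U,V$ be Haar distributed.
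\begin{enumerate}
\item If $\|\Sigma\|_F^2=N$ and $\srank(\Sigma)=r$, then $\|\Sigma V^\T v\|^2=(1\pm t)\|v\|^2$ on $F$, except with probability $\exp(Cm-ct^2r)$.
\item $2\ip{\varphi(Uu)}{\varphi(Uu')}=\kappa(\ip{u}{u'})\pm t$ for all unit $u,u'\in F$, except with probability $\exp(Cm\log(1/t)-ct^2N)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use standard concentration inequalities \cite{vershynin}. On the unit sphere, $v\mapsto\|\Sigma v\|$ is $\sqrt{N/r}$-Lipschitz and has mean square $1$. By L\'evy's inequality its square is $1\pm t/2$, except with probability $Ce^{-ct^2r}$. A $1/4$-net of the unit sphere of $F$ gives (1).

For (2), realize $U|_F$ as $G(G^\T G)^{-1/2}$, where $G$ is $N\times m$ with i.i.d.\ $\mathcal N(0,1/N)$ entries. Except with probability $\exp(Cm-ct^2N)$, the singular values of $G$ are $1\pm t/20$, and then $\|U|_F-G\|\le t/20$. For fixed $u,u'$, the quantity $2\ip{\varphi(Gu)}{\varphi(Gu')}$ is an average of $N$ independent subexponential variables with mean $\kappa(\ip{u}{u'})$. Apply Bernstein's inequality on a $t/50$-net, and use that $\varphi$ and $\kappa$ are Lipschitz.
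\end{proof}

\begin{lem}\label{lem:output}
Let $h_1,\dots,h_m$ be nonzero vectors with Gram matrix $K$. Let $y_i=\pm1$, and set $p=\Prob[y_i\ip{w}{h_i}>0\text{ for all }i]$.
\begin{enumerate}
\item If $y_i\ip{a}{h_i}\ge\|h_i\|$ for all $i$, then $p\ge\frac12\exp(-\|a\|^2\log(4m))$.
\item If $K\succeq\lambda I$ with $\lambda>0$, then $p\ge2^{-m}(\lambda^m/\det K)^{1/2}$ and $\Prob[\max_i|\ip{w}{h_i}|\le t]\le(t/\sqrt\lambda)^m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s=\sqrt{2\log(4m)}$. The symmetric set $A=\{w:|\ip{w}{h_i}|<s\|h_i\|\text{ for all }i\}$ has Gaussian measure at least $1/2$. Its translate $A+sa$ lies in the event defining $p$. Pairing $w$ with $-w$ shows that the translate has measure at least $\frac12e^{-s^2\|a\|^2/2}$.

For (2), the density of $\mathcal N(0,K)$ is at least $(\lambda^m/\det K)^{1/2}$ times that of $\mathcal N(0,\lambda I)$, and it is at most $(2\pi\lambda)^{-m/2}$.
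\end{proof}

\section{Learning circuits at large width}\label{sec:upper}

Throughout this section, $\X$ is a set of at most $2^d$ inputs and $2\le r_l\le N/2$. We put $\Lambda=C_0dL$, where $C_0$ is a large absolute constant.

\subsection{A single layer}\label{sec:single}

Normalize each layer by $\sum_{i\ge2}\sigma_i^2=N-1$, so that $\sigma_1^2=(N-1)/(r-1)$. Let $v$ be the first column of $V$, and set $g=\sqrt{\sigma_1^2-1}\,v$. Then $g$ is uniform on a sphere, and
\begin{equation}\label{eq:g}
1\le\frac N{2r}\le\|g\|^2=\frac{N-r}{r-1}\le\frac{2N}r .
\end{equation}
For incoming features $h:\X\to\RR^N$, define the \emph{latent} $z(x)=\ip{g}{h(x)}$ and the \emph{augmented feature} $\tilde h(x)=(h(x),z(x))\in\RR^{N+1}$. Let $h^+=\sqrt2\,\varphi(Wh)$ denote the outgoing features. The layer is \emph{$\eta$-accurate} if, for all $x,x'\in\X$,
\[
\ip{h^+(x)}{h^+(x')}=\ip{\Psi(\tilde h(x))}{\Psi(\tilde h(x'))}\pm\eta\|\tilde h(x)\|\|\tilde h(x')\| .
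\]

\begin{lem}\label{lem:steer}
Fix $h$ and $\Sigma$, and let $0<\eta\le1/10$.
\begin{enumerate}
\item Given $g$, the layer is $\eta$-accurate except with probability $4^d\eta^{-C}e^{-c\eta^2R(\Sigma)}$.
\item Let $F$ be a subspace of dimension at most $m$, where $m\ge1$ and $N\ge C(m+d)$. Let $\|a\|\le\|g\|/2$. With probability at least $\exp(-4r\|a\|^2-Cm\log(m/\eta))$ over $g$,
\begin{equation}\label{eq:steer}
|z(x)-\ip{a}{h(x)}|\le\eta\|h(x)\|+C\sqrt{d/r}\,\dist(h(x),F)\quad\text{for all }x\in\X .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Given $v$, the other columns of $V$ form a Haar basis of $v^\perp$. Apply Lemma \ref{lem:conc}(1) in $v^\perp$, with $t=c\eta$, to the span of the projections of $h(x)$ and $h(x')$. Adding the contribution of $\sigma_1$ gives
\[
\ip{\Sigma V^\T h(x)}{\Sigma V^\T h(x')}=\ip{h(x)}{h(x')}+z(x)z(x')\pm t\|h(x)\|\|h(x')\| .
\]
Now Lemma \ref{lem:conc}(2), the Lipschitz property of $\kappa$ and a union bound over pairs give (1).

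For (2), enlarge $F$ to contain $a$, and let $m'\le m+1$ be its dimension. The orthogonal projection $P_Fg$ has density
\[
\frac{\Gamma(N/2)}{\Gamma((N-m')/2)\,(\pi\|g\|^2)^{m'/2}}\Big(1-\frac{\|y\|^2}{\|g\|^2}\Big)^{(N-m'-2)/2}.
\]
On the ball $\|y-a\|\le\eta/\sqrt r$ we have $\|y\|\le0.6\|g\|$. By \eqref{eq:g}, the density there is at least $(cr)^{m'/2}e^{-4r\|a\|^2-1}$. The ball has volume at least $(\eta/\sqrt{rm'})^{m'}$, so $P_Fg$ falls in it with a probability of the stated form.

Given $P_Fg$, the rest of $g$ is uniform on a sphere in $F^\perp$ of radius at most $\sqrt{2N/r}$. By a union bound, with probability at least $1/2$ its inner product with every $h(x)$ is at most $C\sqrt{d/r}\,\dist(h(x),F)$ in absolute value.
\end{proof}

To \emph{steer a layer with $(a,F)$} means to require both $\eta$-accuracy and \eqref{eq:steer}. The choices of $a$ and $F$ may depend on the earlier layers. If $\Prob[R\ge(d/\eta)^C]\ge1/2$, then the conditional probability of success is at least
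\begin{equation}\label{eq:cost}
\exp\big(-4r\|a\|^2-Cm\log(m/\eta)\big).
\end{equation}
These lower bounds multiply along the net.

A function $y:\X\to\RR$ is \emph{$(B,e)$-readable} from $h$ if there is a vector $a$, called a \emph{reader}, with $\|a\|\le B$ and $\ip{a}{h(x)}=y(x)\pm e$ on $\X$. A reader for $h$ extends by zero to a reader for $\tilde h$.

\begin{lem}\label{lem:read}
Let a layer be $\eta$-accurate. Suppose that the vectors $u(x)=\tilde h(x)$ have norms in $[1/2,2]$ and pairwise angles at most $\vartheta_0$. Let $y=\ip{a}{u}$ and $y'=\ip{a'}{u}$. Each of the following is $(B,2B\sqrt\eta)$-readable from $h^+$:
\begin{enumerate}
\item $\|u\|$, with $B=2$;
\item $y$, with $B=2\|a\|$;
\item $yy'/\|u\|$, with $B=3\|a\|\|a'\|$;
\item some function within $2\vartheta_0\max|y|$ of $y$, with $B=\|a\|$.
\end{enumerate}
\end{lem}

\begin{proof}
We first write each function as $Y(x)=\ip{A}{\Psi(u(x))}$ with $\|A\|_{L^2}\le B$. For (1), (2) and (3), take respectively
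\[
A=\sqrt\pi,\qquad A=\sqrt2\ip{\xi}{a},\qquad A=\sqrt\pi\big(\ip{\xi}{a}\ip{\xi}{a'}-\ip{a}{a'}\big).
\]
The identities follow by conditioning on $\ip{\xi}{u}$. They use $\Exp\varphi(\zeta)=\Exp(\zeta^2-1)\varphi(\zeta)=1/\sqrt{2\pi}$ and $\Exp\zeta\varphi(\zeta)=1/2$ for a standard normal $\zeta$.

For (4), fix one feature $u_0=u(x_0)$ and take $A=\sqrt2\ip{\xi}{a}\mathbf 1[\ip{\xi}{u_0}>0]$. By symmetry, $\|A\|_{L^2}=\|a\|$. Differentiating \eqref{eq:kernel} at $u_0$ in the direction $a$ gives
\[
\ip{A}{\Psi(u)}=\Big(1-\frac\vartheta\pi\Big)\ip{a}{u}+\frac{\sin\vartheta}\pi\,\frac{\|u\|}{\|u_0\|}\ip{a}{u_0},
\]
where $\vartheta$ is the angle between $u$ and $u_0$. This is within $2\vartheta_0\max|y|$ of $y$.

Finally, for any coefficients with $\sum_x|\mu_x|\le1$, accuracy gives
\[
\sum_x\mu_xY(x)\le B\Big\|\sum_x\mu_x\Psi(u(x))\Big\|\le B\Big\|\sum_x\mu_xh^+(x)\Big\|+2B\sqrt\eta .
\]
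Thus $\max_\mu\min_{\|b\|\le B}\sum_x\mu_x(Y(x)-\ip{b}{h^+(x)})\le2B\sqrt\eta$. The minimax theorem provides a reader.
\end{proof}

Part (4) does not increase the norm of the reader. This allows a function to be stored through many layers, provided the angles stay small.

\subsection{The nearly linear regime}

\begin{lem}\label{lem:linear}
Let $\rho\le\Lambda^{-3}$ and $\eta\le\rho^3$. Suppose that the features at some layer have inner products $1+\ip{Z(x)}{Z(x')}\pm\rho^3$, where $Z:\X\to[-\rho,\rho]^2$. Suppose that the next $j\le L$ layers are $\eta$-accurate and have latents bounded by $\rho$. Append each latent to $Z$ when it appears. Then all features and augmented features along the way have inner products
\begin{equation}\label{eq:linear}
1+\ip{Z(x)}{Z(x')}\pm\Lambda^3\rho^3,
\end{equation}
norms $1\pm\Lambda\rho^2$, and pairwise angles at most $\sqrt\Lambda\,\rho$. At each stage, all features lie within $\Lambda^{5/2}\rho^{3/2}$ of a subspace $F$ of dimension at most $L+3$.
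\end{lem}

\begin{proof}
As long as \eqref{eq:linear} holds, all inner products are $1\pm(L+3)\rho^2$, which gives the norms and angles. Augmentation leaves the error in \eqref{eq:linear} unchanged. By Lemma \ref{lem:kernel}(1) and accuracy, passing to the next features adds at most $\Lambda^{3/2}\rho^3$ to it. This proves \eqref{eq:linear} by induction.

Among the vectors $(1,Z(x))$, choose a basis $(1,Z(x_i))$ of their span with maximal volume. By Cramer's rule, $(1,Z(x))=\sum_i\mu_i(1,Z(x_i))$ with $|\mu_i|\le1$. Then \eqref{eq:linear} gives $\|h(x)-\sum_i\mu_ih(x_i)\|^2\le(L+4)^2\Lambda^3\rho^3$. Let $F$ be the span of the $h(x_i)$.
\end{proof}

With this choice of $F$, the error in \eqref{eq:steer} at the next layer is at most
\begin{equation}\label{eq:noise}
\nu=2\eta+\Lambda^3\rho^{3/2}/\sqrt r .
\end{equation}
For small $\rho$ this is much smaller than $\rho$, even when $r=2$.

\subsection{Quadratic programs}

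A \emph{program} starts from input functions $y_i:\X\to[-1,1]$, one of which is the constant $1$. Each step appends a function
\[
y_k=\sum_{i,j<k}c^k_{ij}\,y_iy_j+e_k,\qquad\text{where }\sum_{i,j}|c^k_{ij}|\le3 .
\]
The program \emph{computes $f^*$ with tolerance $\eps$} if, for all error functions with $|e_k|\le\eps$, every $y_k$ is bounded by $2$ and the last one is $f^*\pm1/4$.

\begin{lem}\label{lem:program}
A circuit with $T\le L$ gates is computed from its input bits by a program with at most $CT\log\Lambda$ steps and tolerance $\eps=\Lambda^{-C}$.
\end{lem}

\begin{proof}
We compute the gates in order, each to within $\Lambda^{-2}$. The map $\psi(t)=(3t-t^3)/2$ takes two steps and incurs error at most $2\eps$. It is odd. It satisfies $\frac{11}8t\le\psi(t)\le1$ on $[0,\frac12]$, and $0\le1-\psi(t)\le\frac58|1-t|$ on $[\frac12,\frac54]$. Hence $C\log\Lambda$ noisy iterations take any $t$ with $1/(4\Lambda)\le|t|\le5/4$ to within $\Lambda^{-2}$ of its sign. It remains to produce such a $t$ with the sign of the gate.

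Let $y_j$ be the approximate arguments of the gate, with negations applied. There are at most $\Lambda/10$ of them. For a threshold gate we may assume $|w_0|\le\Lambda/5$, and $t=(w_0+\sum_jy_j)/\Lambda$ works.

For a product gate, put $s=\sum_j(1-y_j)/2$, so that $\cos\pi s$ is within $1/10$ of the gate's value. Let $\phi=\pi s/2^p$, where $p=\lceil C\log\Lambda\rceil$. Compute $1-\phi^2/2=\cos\phi\pm\phi^4$, and apply $t\mapsto2t^2-1$ exactly $p$ times. Each application doubles the angle, and turns an error $e\le1/2$ into at most $5e+\eps$. The result differs from $\cos\pi s$ by at most $(5/16)^p\Lambda^4+2\cdot5^p\eps$. This is at most $1/10$ if we choose first $p$ and then $\eps$.
\end{proof}

\begin{prop}\label{prop:simulate}
Let a program with $M$ steps compute $f^*$ with tolerance $\eps\le1$. Set $\rho=\eps^2\Lambda^{-10}$, and let $B\ge3/\rho$. Fix the first $l_0$ layers. Suppose that, after a common rescaling, the features $h^{l_0}$ have inner products $1\pm\rho^3$, and that every input of the program is $(B,\rho)$-readable from them. Suppose also that $l_1:=l_0+\lceil CM\log B\rceil\le L$, and that $\Prob[R(\Sigma^l)\ge B^C]\ge1/2$ for $l>l_0$. Then $\sign f=f^*$ on $\X$ with conditional probability at least
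\[
\exp\Big(-\sum_{l_0<l\le l_1}r_l-B^C\Big).
\]
\end{prop}

\begin{proof}
Put $\eta=B^{-10}$ and $\mu=\eps/\Lambda$, so that $\Lambda^3\sqrt\rho=\mu/\Lambda$. We steer every remaining layer, using the subspace from Lemma \ref{lem:linear}, and we keep all latents bounded by $\rho$. In \eqref{eq:noise} we have $\nu\le\rho/3$. Hence steering with $a=0$, which we call \emph{idling}, respects this bound.

\emph{Storage.} By Lemma \ref{lem:read}(4), a function bounded by $3$ and read with norm at most $9B^2$ passes through any of these layers with no increase in norm. The additional error is at most $6\sqrt\Lambda\,\rho+\rho\le\mu/4$. Thus the program's inputs, and each $y_k$ once it has a reader of norm at most $B$, remain $(B,L\mu)$-readable until the last layer.

\emph{Multiplication.} Suppose that the $y_i$ with $i<k$ are stored, and let $Y=\sum c^k_{ij}y_iy_j$. Idle for one layer and apply Lemma \ref{lem:read}(3) to each product. Since $\|\tilde h\|=1\pm\Lambda\rho^2$, the function $Y$ becomes $(9B^2,17L\mu)$-readable.

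\emph{Amplification.} Suppose that $y=\ip{a}{h}$ is within $\eps$ of $Y$, where $\|a\|\le b$ and $B<b\le9B^2$. Then $|y|\le2$ by the definition of tolerance. Steer the next layer with $ta$, where
\[
t=\min(\rho/3,\ \beta/b),\qquad\beta=\max(1/2,\ B^3/\sqrt r).
\]
This is allowed by \eqref{eq:g}, since $N\ge B^C$. The latent is $z=ty\pm\nu$, so $|z|\le\rho$. The vector $a'=(a,\ tb^2)/(1+t^2b^2)$ satisfies
\[
\|a'\|\le b':=\frac b{\sqrt{1+t^2b^2}},\qquad\ip{a'}{\tilde h}=y\pm\nu/t .
\]
If $t=\rho/3$, then $b'\le1/t\le B$ and $\nu/t\le6\eta/\rho+3\mu/\Lambda$. Otherwise $b'\le b/\sqrt{5/4}$ and $\nu/t\le36B^2\eta+9\rho/B$. In both cases $\nu/t\le\mu/4$. Pass $a'$ to the next features as in the storage step.

After at most $C\log B$ such layers, the reader has norm at most $B$. At all times the function being read is within $18L\mu\le\eps$ of $Y$. We may therefore take the final one to be $y_k$.

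The program ends by layer $l_1$, and we idle afterwards. At layer $L$, a reader $a$ of norm at most $B$ gives $f^*\pm1/2$. Lemma \ref{lem:output}(1), applied to $4a$, shows that $w$ gives all the correct signs with probability at least $\exp(-CdB^2)$. In \eqref{eq:cost}, the first term is at most $4r\beta^2\le r+4B^6$ for an amplifying layer, and it vanishes for an idle one. Since $B\ge\Lambda$, all terms other than the $r_l$ sum to at most $B^C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} of the main text}

Take the program of Lemma \ref{lem:program} and the corresponding $\rho$. We use the first few layers to establish the hypotheses of Proposition \ref{prop:simulate}. Put $e_1=\rho^{C_1}$ and $\eta=e_1^{C_2}$, where first $C_1$ and then $C_2$ are chosen large.

Let $u^l$ denote the augmented features of layer $l$, rescaled as described below. We maintain
\begin{equation}\label{eq:contract}
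\|u^l(x)\|=1\pm e_l,\qquad\ip{u^l(x)}{u^l(x')}\ge1-2/\Pi_l-e_l .
\end{equation}
Steer the first layer with $(0,\RR^d)$. Then $|z|\le\eta$, so \eqref{eq:contract} holds with $\Pi_1=1$.

For $l\ge2$, Lemma \ref{lem:read}(1) shows that the constant $1$ is $(2,\,e_{l-1}+4\sqrt\eta)$-readable from $h^{l-1}$, say by $a$. Steer layer $l$ with $(b_la,\{0\})$, where
\[
b_l=\max\big(1/4,\ \sqrt{d/r_l}\,/e_1\big).
\]
This is allowed by \eqref{eq:g}, and the first term in \eqref{eq:cost} is at most $r_l+16d/e_1^2$. By \eqref{eq:steer}, $z=b_l(1\pm Ce_{l-1})$. Divide the augmented and the outgoing features by $\sqrt{1+b_l^2}$. This affects neither accuracy nor $\sign f$. The map $\Psi$ preserves norms and does not decrease inner products, so \eqref{eq:contract} holds with
\[
\Pi_l=(1+b_l^2)\Pi_{l-1},\qquad e_l=Ce_{l-1}.
\]

Stop at the first $l_0$ with $\Pi_{l_0}\ge\rho^{-4}$. Since $b_l\ge1/4$, we have $l_0\le C\log(1/\rho)$, with $C$ independent of $C_1$. Hence $e_{l_0}\le\rho^4$ for large $C_1$. The features $h^{l_0}$ now have inner products $1\pm\rho^3$, and the constant $1$ is $(2,\rho)$-readable from them.

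Each input bit has a reader of norm $\sqrt d$ at layer $0$. By Lemma \ref{lem:read}(2), it is $(B',2l_0B'\sqrt\eta)$-readable from $h^{l_0}$, where $B'=2^{l_0}\sqrt{d\,\Pi_{l_0}}$. Since $\Pi_{l_0}\le2de_1^{-2}\rho^{-4}$, we have $B'\le\Lambda^C$ with $C$ independent of $C_2$. For large $C_2$ the reading error is therefore at most $\rho$.

Apply Proposition \ref{prop:simulate} with $B=\max(B',3/\rho)$. Then $l_1\le L_0$, and multiplying the probabilities gives \eqref{eq:prior}.

The passage to \eqref{eq:gen} is the standard Occam argument (cf.\ \cite{buzaglo}). Let $p$ be the right side of \eqref{eq:prior}. Every sample has $\Prob[\mathrm{Fit}]\ge p$, while a fixed net with error above $\eps$ fits a random sample with probability at most $e^{-\eps n}$. By Fubini's theorem, $\Exp_S\Prob_S[\err(f)>\eps]\le e^{-\eps n}/p$. \qed

\section{Low-degree behavior below the stable rank}\label{sec:lower}

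\subsection{Proof of Theorem \ref{thm:lower} of the main text}

We replace the net by one with the same predictive law whose test features stay in small subspaces. We then approximate its layers by holomorphic maps between unit balls.

In this proof we normalize $\|W^l\|_F^2=N$, and we rescale each nonzero feature vector to unit length after every layer. Neither change affects signs. Put
\[
\eta=m^{-20},\qquad J=\lceil1000L^2\log m\rceil,\qquad\tau=\tau_J,\qquad\delta=\tau/100 .
\]
For large $m$ we have $\tau\ge m^{-4}$, and $\delta L^3$ is as small as we wish.

\emph{Step 1: folding.} For $l\ge1$, let $E_l$ be the span of the training features $h^l(x_i)$, and let $P_l$ be the orthogonal projection onto it. Choose a unit vector $e_l\perp E_l$ as a measurable function of these features. Set $F_l=E_l\oplus\RR e_l$ and $F_0=\RR^d$. The \emph{folded net} $\bar f$ applies the map
\[
h\longmapsto P_lh+\|h-P_lh\|\,e_l
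\]
after each hidden layer. It agrees with $f$ on the training inputs.

For a fixed test point $x$, folding preserves the Gram matrix of the features of $x_1,\dots,x_n,x$. By right orthogonal invariance of the next layer, the conditional law of the next Gram matrix depends only on the present one. The same is true of the outputs. Hence $f(x)$ and $\bar f(x)$ have the same law under $\Prob_S$.

\emph{Step 2: a good event.} Let $\mathcal G$ be the event that, for every $l$,
\begin{enumerate}
\item[(a)] $\|W^lv\|^2=(1\pm\delta)\|v\|^2$ on $F_{l-1}$;
\item[(b)] for all unit $u,u'\in W^lF_{l-1}$, the vectors $\varphi(u),\varphi(u')$ are nonzero and their angle has cosine $\kappa(\ip{u}{u'})\pm\eta$.
\end{enumerate}
The space $F_{l-1}$ is determined by the earlier layers and has dimension at most $m+1$. Lemma \ref{lem:conc} and our assumptions on $r_l$ and $N$ give $\Prob[\mathcal G^c]\le m^{-4m}$.

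On $\mathcal G$, follow the angle between any two of $x_1,\dots,x_n,x$ through the folded net. Its cosecant starts below $2$. Applying $\kappa$ adds at most $2$ to it, by Lemma \ref{lem:kernel}(2). The errors in (a) and (b) change the cosine by $O(\delta)$, and so add at most $C\delta L^3\le1$ per layer. All these angles therefore have sine at least $1/(5L)$. At their cosines, $|\kappa-\kappa_J|\le e^{-J/(50L^2)}\le\eta$.

For a given layer $l$, let $u_i$ be the unit vector in the direction of $W^lh^{l-1}(x_i)$. Let $K$ be the Gram matrix of the $h^l(x_i)$, and let $K_J=[\kappa_J(\ip{u_i}{u_j})]$. The entries of $K-K_J-\tau I$ are bounded by $2\eta$, so
\begin{equation}\label{eq:gram}
K\succeq K_J+\tfrac\tau2I .
\end{equation}
Since $\det K\le1$, Lemma \ref{lem:output}(2) yields
\begin{equation}\label{eq:fit}
\Prob[\mathrm{Fit}]\ge\tfrac12(\tau/8)^{n/2}\ge m^{-3m}.
\end{equation}
Let $\mathcal G'$ be the part of $\mathcal G$ on which the projection of $w$ to $F_L$ has norm at most $m$. This extra condition fails with probability at most $e^{-cm^2}$. Therefore $\Prob_S[\mathcal G']\ge1-2m^{-m}$.

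\emph{Step 3: holomorphic layers.} Work on $\mathcal G$. Complexify all spaces. Write $a\cdot b$ for the bilinear extension of the inner product, and $\|\cdot\|$ for the Hermitian norm. Let $\Omega_0$ be the open ball of radius $1+\delta$ in $\mathbb C^d$. For $l\ge1$, let $\Omega_l$ be the open unit ball of the complexification of $E_l$. Define
\[
v_0(p)=p\ \text{ on }\Omega_0,\qquad v_l(p)=p+\sqrt{1-p\cdot p}\ e_l\ \text{ on }\Omega_l ,
\]
using the principal square root. These maps are holomorphic, and $\|v_l\|^2\le3$.

Fix $l\ge1$ and write $v=v_{l-1}(p)$. Let $\Delta$ be the compression of $(W^l)^\T W^l-I$ to $F_{l-1}$, so that $\|\Delta\|\le\delta$. Let $Q$ be the orthogonal projection onto the span of the $u_i$, and set
\[
u(p)=\frac{QW^lv}{\sqrt{1+v\cdot\Delta v}} .
\]
This is holomorphic on $\Omega_{l-1}$, since $|v\cdot\Delta v|\le3\delta$. If $v$ is a real unit vector, the denominator equals $\|W^lv\|$. For $l\ge2$, the range of $Q$ is $W^lE_{l-1}$, so (a) gives $\|QW^le_{l-1}\|\le2\delta$. For every $l\ge1$ it follows that $\|u(p)\|^2\le1+13\delta$.

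Let $\Theta_l(p)$ be the unique vector in the complexification of $E_l$ with
\[
\Theta_l(p)\cdot h^l(x_i)=k_i:=\kappa_J(u(p)\cdot u_i),\qquad i\le n .
\]
Put $\Psi_J(u)=\bigoplus_{j\le J}\sqrt{c_j}\,u^{\otimes j}$, and let $A$ be the real matrix with rows $\Psi_J(u_i)$. Then $k=A\Psi_J(u(p))$ and $AA^\T=K_J\preceq K$. Hence
\begin{equation}\label{eq:ball}
\|\Theta_l(p)\|^2=k^*K^{-1}k\le\kappa_J(\|u(p)\|^2)\le1-\tau+13\delta(1+13\delta)^J\le1-\tau/2 .
\end{equation}
Here we used $\sum jc_j=1$ and $\tau J\le1$. Thus $\Theta_l$ maps $\Omega_{l-1}$ holomorphically into $\Omega_l$.

\emph{Step 4: comparison with the folded net.} Let $p_0=x$, and let $p_l$ be the projection to $E_l$ of the folded feature of $x$ at layer $l$. Suppose that $p_{l-1}\in\Omega_{l-1}$. Then the input to layer $l$ is $v_{l-1}(p_{l-1})$. By Step 2, the inner products of $p_l$ and of $\Theta_l(p_{l-1})$ with each $h^l(x_i)$ differ by at most $2\eta$. By \eqref{eq:gram},
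\[
\|p_l-\Theta_l(p_{l-1})\|\le2\eta\sqrt{2n/\tau}\le m^{-17}.
\]
By \eqref{eq:ball}, both vectors have norm at most $1-\tau/8$, and the induction continues.

On $\mathcal G'$, define $H_L(p)=w\cdot v_L(p)$ and $H_{l-1}=H_l\circ\Theta_l$. Each $H_l$ is holomorphic on $\Omega_l$ and bounded by $2m$. For $l\ge1$, Cauchy's estimate shows that $H_l$ is $16m/\tau$-Lipschitz on the ball of radius $1-\tau/8$. Since $\bar f(x)=H_L(p_L)$, telescoping gives
\[
|\bar f(x)-H_0(x)|\le L\cdot\frac{16m}\tau\cdot m^{-17}\le m^{-10}.
\]

The function $H_0$ does not depend on the test point, and it is real on real inputs. Let $q$ be its Taylor polynomial of degree $D$ at the origin, and put $q=1$ outside $\mathcal G'$. Cauchy's estimate for $\zeta\mapsto H_0(\zeta x)$ gives
\[
|H_0(x)-q(x)|\le2m(1+\delta)^{-D}/\delta\le m^{-10}
\]
for $D=\lceil C\delta^{-1}\log m\rceil\le CL^3\log^{5/2}m$.

\emph{Step 5: signs.} On $\mathcal G$ we have $\bar f(x)=\ip{w}{p_L}+s\ip{w}{e_L}$, where $s=\sqrt{1-\|p_L\|^2}\ge\sqrt{\tau/8}$. The hidden layers and $P_Lw$ determine both $\mathcal G$ and $\mathrm{Fit}$. Given them, $\ip{w}{e_L}$ is standard normal. Hence
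\[
\Prob_S\big[\mathcal G,\ |\bar f(x)|\le2m^{-10}\big]\le m^{-7}.
\]
So $\bar f(x)$ and $q(x)$ have the same nonzero sign, except with $\Prob_S$-probability $2m^{-m}+m^{-7}\le1/m$. By Step 1, the law of $q$ under $\Prob_S$ has the required property. \qed

\subsection{Proof of Corollary \ref{cor:parity} of the main text}

Parity is a single gate, and $R\ge r-1$. So the upper bound follows from \eqref{eq:gen}.

For the lower bound, apply Theorem \ref{thm:lower} with $m=\lfloor r/\log^{17}r\rfloor$. Its hypothesis on the stable ranks holds because $L^6\log^4m\le C\log^{16}r$. The degree is $D\le Cd^{5/12}\log^6d=o(\sqrt d)$. By Hoeffding's inequality, the sample and a fresh test point are separated except with probability $(n+1)^2e^{-d/8}=o(1)$.

It remains to recall the argument of Aspnes, Beigel, Furst and Rudich \cite{abfr}. Let $\chi$ denote parity, let $q$ have degree at most $D$, and put $j=\lfloor(d-D-1)/2\rfloor$. Suppose that the set $\{\chi q\le0\}$ has fewer than $\sum_{i\le j}\binom di$ points. Then some nonzero multilinear polynomial $p$ of degree at most $j$ vanishes on it, and so $\Exp[\chi qp^2]>0$. This is impossible, since $qp^2$ has degree less than $d$. Thus $q$ errs on a fraction at least $2^{-d}\sum_{i\le j}\binom di=\frac12-o(1)$ of the cube. \qed

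\section{Geometry and depth}\label{sec:depth}

We prove Theorem \ref{thm:depth} of the main text. We use the normalization and the lemmas of Section \ref{sec:upper}, with $\X=\X_k$. There $d$ serves only as a bound on $\log_2|\X|$, so we take $d=k+2$. Put $\eta=\theta^{100}$. By the hypotheses, we may assume that $L$ is large, that $r$ exceeds any fixed power of $\Lambda$, and that $1/\theta$ exceeds any fixed power of $r$. By \eqref{eq:bulk} and Lemma \ref{lem:steer}(1), the probability that all layers are $\eta$-accurate tends to $1$ as $N\to\infty$. The inputs satisfy the first hypothesis of Lemma \ref{lem:linear} with $Z=(\theta^{14}j,\theta^{18}t)$, for any $\rho\ge\theta^{13}$.

\subsection{The upper bound}

The one-step program $2t^2-1$ has tolerance $1/4$. Put $\rho_0=\Lambda^{-10}/16$ and $s_l=2^l\theta^{18}$. Let $l_0\le18k$ be the first index with $s_{l_0}\ge\rho_0^4$. Starting from $z_0=\theta^{18}t$, we arrange that the latents satisfy $z_l/s_l=t\pm\rho_0/2$ for $l\le l_0$.

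The function $z_{l-1}$ is $(2,4\sqrt\eta)$-readable from $h^{l-1}$, say by $a$. This is clear for $l=1$, and it follows from Lemma \ref{lem:read}(2) afterwards. Steer layer $l$ with $2a$, using the subspace of Lemma \ref{lem:linear} for $\rho=\max(\theta^{13},2s_l)$. By \eqref{eq:noise},
\[
\Big|\frac{z_l}{s_l}-\frac{z_{l-1}}{s_{l-1}}\Big|\le\frac{10\sqrt\eta}{s_l}+\Lambda^3\max\big(\theta^{3/2},\,3\sqrt{s_l}\big)\le6\Lambda^3\rho_0^2 .
\]
These errors sum to less than $\rho_0/2$, as required.

At layer $l_0$ the inner products are $1\pm\rho_0^3$, by \eqref{eq:linear}. By Lemma \ref{lem:read}(1) and (2), both $1$ and $t$ are $(2\rho_0^{-4},\rho_0)$-readable. Proposition \ref{prop:simulate} now applies, with $l_1\le l_0+C\log\Lambda\le19k\le L$. Together with \eqref{eq:cost}, this gives
\[
\Prob[\sign f=f^*\text{ on }\X_k]\ge\exp(-Crk-\Lambda^C)\ge\exp(-C'rk).
\]
The Occam argument at the end of Section \ref{sec:upper} completes the upper bound.

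\subsection{The probability of memorizing}

Let $n\le rk$. With probability at least $0.95$, the indices $j$ of the sample points are pairwise at least $2^k/(100n^2)$ apart. Fix such a sample.

Put $\rho=\theta^{13}$, and steer every layer with $a=0$ and the subspace of Lemma \ref{lem:linear}. By \eqref{eq:noise}, the latents stay below $\rho$. By \eqref{eq:cost}, this event has probability at least $\exp(-CL^2k)$.

The Gram determinant of $(1,Z)$ and $(1,Z')$ is at least $\|Z-Z'\|^2$. By \eqref{eq:linear}, the augmented training features of the last layer therefore make angles with sine at least $\rho/(200n^2)$. Lemma \ref{lem:kernel}(4) and accuracy show that the final training Gram matrix satisfies $K\succeq\lambda I$, where $\lambda=\rho^3r^{-C}$.

Every eigenvalue of $K$ is at most $2n$. By Lemma \ref{lem:linear}, all but the largest $L+3$ sum to at most $n\Lambda^5\rho^3$. Bound each of these smaller eigenvalues using $s\le s_0e^{s/s_0}$, with $s_0=\Lambda^5\rho^3$. This gives $\det K/\lambda^n\le e^{CLk}r^{Cn}$. By Lemma \ref{lem:output}(2),
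\begin{equation}\label{eq:memorize}
\Prob[\mathrm{Fit}]\ge\exp(-CL^2k-Cn\log r).
\end{equation}

\subsection{The probability of generalizing}

We show that under the unconditioned law,
\begin{equation}\label{eq:rare}
\Prob[\err(f)<1/6]\le2^{-rk/10}.
\end{equation}
Dividing \eqref{eq:rare} by \eqref{eq:memorize} then proves the lower bound.

We control stretching by high moments, in the spirit of the length estimates for i.i.d.\ weights in \cite{hanin}. Fix coefficients $(\mu_x)$, and let $v_l$ be the unit vector along $\sum_x\mu_xh^{l-1}(x)$, chosen arbitrarily if the sum vanishes. Augmentation at layer $l$ multiplies the squared norm of this sum by the \emph{gain} $\gamma_l=1+\ip{g^l}{v_l}^2$. Given the earlier layers, \eqref{eq:g} shows that the even moments of $\ip{g^l}{v_l}$ are at most those of $\mathcal N(0,2/r)$. So the conditional expectation of $\gamma_l^{r/8}\le\exp(\frac r8\ip{g^l}{v_l}^2)$ is at most $\sqrt2$. By Markov's inequality,
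\[
\Prob\Big[\prod_l\gamma_l>1/\theta\Big]\le2^{L/2}\,2^{-rk/8}.
\]

Call the three points with a common $j$ a \emph{column}. Apply the last bound to single points, to differences within a column, and to the second difference $(1,-2,1)$ of each column. Except with probability $2^{-rk/9}$, all these products of gains are at most $1/\theta$ and all layers are $\eta$-accurate. Since gains are at least $1$, partial products obey the same bound. On this event we have four estimates.
\begin{itemize}
\item All features and augmented features have squared norms in $[1/2,\,2/\theta]$.
\item By Lemma \ref{lem:kernel}(1), $\Psi$ does not increase distances. Squared distances within a column therefore stay below $5\theta^{35}$, and angles within a column stay below $C\theta^{17.5}$.
\item Let $D_l$ be the norm of the second difference of $h^l$ in a column. Then $D_0=0$, and Lemma \ref{lem:kernel}(1) gives $D_l^2\le\gamma_lD_{l-1}^2+C\theta^{51.5}$. Hence $D_L^2\le CL\theta^{50.5}\le\theta^{50}$.
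\item For two points of the middle row, the cosecant of their angle starts below $2\theta^{-14}$. Augmentation does not decrease their Gram determinant, so it multiplies the cosecant by at most the geometric mean of their two gains. By Lemma \ref{lem:kernel}(2) and accuracy, the rest of the layer adds at most $3$. So the cosecant stays below $3\theta^{-15}$. By Lemma \ref{lem:kernel}(4), the final Gram matrix of the middle row is at least $\theta^{46}I$.
\end{itemize}

Now draw $w$. Except with probability $2^{k+1}\exp(-4^k/2)$, the second difference of $f$ is at most $\theta^{24}$ in every column. If a column is classified correctly, its signs are $(+,-,+)$, and then $|f|\le\theta^{24}$ at its middle point. If $\err(f)<1/6$, at least half of the $2^k$ columns are classified correctly. By Lemma \ref{lem:output}(2), the probability that $|f|\le\theta^{24}$ on half of the middle row is at most $2^{2^k}\theta^{2^{k-1}}\le2^{-2^k}$. Since $2^k\ge rk$, this proves \eqref{eq:rare}. \qed

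\section{The spectral bound}\label{sec:negative}

We prove Proposition \ref{prop:negative} of the main text. For $\alpha=0$, the error bound follows from \eqref{eq:gen}. For $\alpha>0$, apply Theorem \ref{thm:lower} with $m=n$ and argue as in Corollary \ref{cor:parity}.

Fix a separated sample. By \eqref{eq:prior} when $\alpha=0$, and by \eqref{eq:fit} when $\alpha>0$, the probability of $\mathrm{Fit}$ is bounded below as $N\to\infty$. It therefore suffices to prove the limit under the unconditioned law.

Normalize $\|W^l\|_F^2=N$. For a unit vector $v$, the variable $\|W^lv\|^2$ has the law of $\sum_i\sigma_i^2\zeta_i^2/\|\zeta\|^2$, where $\zeta$ is an independent standard Gaussian vector. Its mean is $1$. By Jensen's inequality, its logarithm is at least
\[
\sum_i\frac{\sigma_i^2}N\log\zeta_i^2+\log\frac N{\|\zeta\|^2},
\]
which is bounded in probability. By Lemma \ref{lem:conc}(2), the activation in \eqref{eq:net} changes the norm by a factor tending to $1$. Hence $\log|f(x_i)|$ is bounded in probability for each $i$.

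Finally, $\|w\|^2/N\to1$ and $\|W^l\|_2^2=N/r$. Thus $\mathcal B(f)=N^{1+o(1)}(N/r)^L\,r$ in probability, which is the claim. \qed

\small
\begin{thebibliography}{99}

\bibitem{agrawal} D. Agrawal, T. Papamarkou and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. \emph{JMLR} 21, 2020.

\bibitem{alexander} Y. Alexander, Y. Slutzky, Y. Ran-Milo and N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. \emph{NeurIPS}, 2025. arXiv:2506.03931.

\bibitem{arora} S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.

\bibitem{abfr} J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. \emph{Combinatorica} 14, 1994.

\bibitem{bft} P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.

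\bibitem{buzaglo} G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro and D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. \emph{ICML}, 2024. arXiv:2402.06323.

\bibitem{castillo} I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{JMLR}, 2025.

\bibitem{cho} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.

\bibitem{gfma} B. Georgiev, L. Franken, M. Mukherjee and G. Arvanitidis. On the impact of stable ranks in deep nets. arXiv:2110.02333, 2021.

\bibitem{hanin} B. Hanin, R. Jeong and D. Rolnick. Deep ReLU networks preserve expected length. \emph{ICLR}, 2022.

\bibitem{jiang} Y. Jiang, B. Neyshabur, H. Mobahi, D. Krishnan and S. Bengio. Fantastic generalization measures and where to find them. \emph{ICLR}, 2020.

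\bibitem{madhow} S. Madhow and Y.-X. Wang. ``Deep lifts'': neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.

\bibitem{mingard} C. Mingard, H. Rees, G. Valle-P\'erez and A. Louis. Deep neural networks have an inbuilt Occam's razor. arXiv:2304.06670, 2023.

\bibitem{nbs} B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.

\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.

\bibitem{pleiss} G. Pleiss and J. Cunningham. The limitations of large width in neural networks: a deep Gaussian process perspective. \emph{NeurIPS}, 2021.

\bibitem{rubin} N. Rubin, O. Davidovich and Z. Ringel. Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. arXiv:2512.04165, 2025.

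\bibitem{sanyal} A. Sanyal, P. Torr and P. Dokania. Stable rank normalization for improved generalization in neural networks and GANs. \emph{ICLR}, 2020.

\bibitem{vaintrob} D. Vaintrob and K. H\"anni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.

\bibitem{vcl} G. Valle-P\'erez, C. Camargo and A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. \emph{ICLR}, 2019.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
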